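\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\one}{\mathbf{1}}

\title{A Noise-Free Proof of the Hardness of Model Selection\\ in Batch Policy Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We revisit the hardness of choosing among linear model classes from logged contextual bandit data. Lee, Tucker, Nachum and Dai proved that no algorithm competes with an oracle that balances approximation error, statistical complexity and coverage. Their proof rests on a lower bound for testing between two Gaussian bandits. We prove the theorem, with the same feature maps and the same order of sample size, without any testing bound. The hard instance is a $2\times 2$ table of deterministic rewards. One entry never appears in the data, and it is filled in so that the algorithm's choice is wrong. We then show that the conclusion persists for data sampled i.i.d.\ from a behavior policy and, with one coin flip, under exact realizability.
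\end{abstract}

\section{Introduction}

A learner that is offered several model classes would like to do almost as well as if it had been told which one to use. In supervised learning, held-out data usually makes this possible. In batch policy optimization, the guarantee attached to a class also depends on how well the logged features cover those of the policy to be matched, and different classes can judge this coverage very differently.

Lee, Tucker, Nachum and Dai \cite{LTND22} formalized this problem for linear contextual bandits. Their main result, Theorem~2 of that paper, says that the best of the single-class guarantees cannot be matched: for every $\alpha>0$, on the order of $\alpha^2$ samples suffice to make any algorithm miss it by a factor of $\alpha$, even for nested classes. Their proof treats the difficulty as one of statistical noise. The purpose of this paper is to remove the noise, after which the theorem can be read off a table.

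\subsection{Contributions}

\paragraph{A Proof Without Testing}
Theorem~\ref{thm:main} contains the hardness theorem of \cite{LTND22} and strengthens it to noiseless rewards. The original argument tunes a reward gap to the sample counts, applies Le Cam's method, passes from total variation to relative entropy by Pinsker's inequality, tensorizes, and evaluates a Gaussian divergence. We need none of these steps, because our two instances produce the same dataset. The proof (Appendix~\ref{app:main}) uses no lemma and no outside result.

\paragraph{Two Variants}
In Section~\ref{sec:variants}, we check that the simplification does not depend on a convention of the model. The bound holds when the dataset is sampled i.i.d.\ rather than fixed in advance (Theorem~\ref{thm:iid}), and for every measure of approximation error that vanishes under realizability (Theorem~\ref{thm:coin}). Theorem~\ref{thm:main} depends on neither.

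\subsection{Related Work}

\paragraph{Batch Model Selection}
The closest work is \cite{LTND22}, which contains the only earlier proof that we know. We borrow its two feature maps, its imbalanced action counts, and its pair of mean reward vectors $(-\Delta,0)$ and $(-\Delta,-2\Delta)$, here with $\Delta=1/2$. Its testing step is a two-armed minimax bound of the kind established by Xiao et al.\ \cite{XWL+21}. Subsequent work \cite{LTN+22} obtains oracle inequalities for offline reinforcement learning when all policies are covered, and cites the hardness theorem as the reason not to pursue weaker coverage.

\paragraph{Unobserved Actions}
Setting unobserved values against the learner is the classical no-free-lunch argument \cite[Chapter~5]{SB14}. Langford, Strehl and Wortman \cite{LSW08} showed that policy evaluation can be impossible when the logged action depends on the state, and our logging pattern follows their idea. Learning from such data is studied in \cite{SSJ20}. These arguments explain why an algorithm fails. For model selection, one must also show that the oracle's bound is small on the same instance. Our contribution is to arrange this by confining one action's samples to a rare state.

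\section{Preliminaries}

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$, $\one\{\cdot\}$ for an indicator, and $\|v\|_S=\sqrt{v^\top Sv}$ for a positive definite matrix $S$. The setting below is that of \cite{LTND22}.

\subsection{Contextual Bandits}

An instance is a joint law of a state $X\in\mathcal X$ and rewards $(Y(a))_{a\in\mathcal A}$. The means $f(x,a)=\E[Y(a)\mid X=x]$ must lie in $[-1,1]$. The noise variables $\eta(a)=Y(a)-f(X,a)$ must be independent across actions and satisfy $\sup_{p\in\mathbb N}p^{-1/2}(\E|\eta(a)|^p)^{1/p}\le1$, a bound that holds whenever $|\eta(a)|\le1$. The instance is \emph{noiseless} if $\eta\equiv0$. Policies are maps $\mathcal X\to\mathcal A$, and the regret of $\hat\pi$ against a comparator $\pi$ is
\[
\Reg(\pi,\hat\pi)=\E_X\big[f(X,\pi(X))-f(X,\hat\pi(X))\big].
\]

\subsection{Batch Data}

The learner receives $D=(x_i,a_i,y_i)_{i\in[n]}$. Except in Theorem~\ref{thm:iid}, the pairs $(x_i,a_i)$ are fixed in advance, as they are in the lower bound of \cite{LTND22}. The dataset is \emph{consistent} with an instance if each $x_i$ has positive probability and the $y_i$ are independent draws of $Y(a_i)$ given $X=x_i$. An algorithm $A$, possibly randomized, maps the model classes and $D$ to a policy $\hat\pi$. The expectation $\E_D$ is over the logged rewards and the algorithm's randomness.

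\section{The Model Selection Objective}

Feature maps $\phi_k:\mathcal X\times\mathcal A\to\R^{d_k}$ define classes $\FF_k=\{\langle\phi_k,\theta\rangle:\theta\in\R^{d_k}\}$ for $k\in[M]$. The classes are \emph{nested} if each $\phi_{k+1}$ is obtained by appending coordinates to $\phi_k$. Given $\lambda>0$, let
\[
V_k=\frac\lambda nI+\frac1n\sum_{i\in[n]}\phi_k(x_i,a_i)\phi_k(x_i,a_i)^\top,
\qquad
\theta_k\in\argmin_{\theta\in\R^{d_k}}\sum_{i\in[n]}\big(\langle\phi_k(x_i,a_i),\theta\rangle-f(x_i,a_i)\big)^2 .
\]
We call $g_k=\langle\phi_k,\theta_k\rangle$ the \emph{fit} of class $k$. Its approximation error along two policies is
\[
\epsilon_k(\pi,\pi')=\E_X\big|(f-g_k)(X,\pi(X))\big|+\E_X\big|(f-g_k)(X,\pi'(X))\big| .
\]
The bound attached to class $k$ and the bound of the oracle are
\[
B_k(\pi,\pi')=\underbrace{\epsilon_k(\pi,\pi')}_{\text{approximation}}
+\underbrace{\sqrt{d_k/n}}_{\text{complexity}}\cdot
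\underbrace{\E_X\|\phi_k(X,\pi(X))\|_{V_k^{-1}}}_{\text{coverage}},
\qquad B=\min_{k\in[M]}B_k .
\]

\paragraph{Interpretation}
If $\|\theta_k\|\le\sqrt{d_k}$, pessimistic ridge regression on $\FF_k$ with a fixed $\lambda$ has regret at most $B_k$ with high probability, up to constant and logarithmic factors \cite[Theorem~1]{LTND22}. We use this fact only as motivation. An \emph{oracle inequality} would give the same guarantee with $B$ in place of $B_k$.

\section{The Negative Result Without Noise}\label{sec:main}

From now on, $\mathcal A=\{1,2\}$, the regularizer $\lambda>0$ is arbitrary, and $\FF_1,\FF_2$ are the nested classes given by
\begin{equation}\label{eq:features}
\phi_1(x,a)=\one\{a=1\},\qquad \phi_2(x,a)=\big(\one\{a=1\},\,\one\{a=2\}\big)^\top .
\end{equation}

\begin{restatable}{theorem}{thmMain}\label{thm:main}
For every $n\ge4$ and every algorithm $A$, there are a noiseless instance with optimal policy $\pi$ and a consistent dataset $D$ of $n$ interactions such that $\hat\pi=A(\FF_{1:2},D)$ satisfies
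\[
\E_D[\Reg(\pi,\hat\pi)]\ge\frac18,
\qquad\text{while}\qquad
0<B(\pi,\pi')\le\frac2{\sqrt n}\quad\text{for every policy }\pi'.
\]
\end{restatable}

In particular, for any $\alpha>0$ and any $n\ge\max\{4,256\alpha^2\}$, and whichever policy $\hat\pi$ is realized in the denominator,
\[
\frac{\E_D[\Reg(\pi,A(\FF_{1:2},D))]}
{\min_k\Big\{\epsilon_k(\pi,\hat\pi)+\sqrt{d_k/n}\cdot\E_X\|\phi_k(X,\pi(X))\|_{V_k^{-1}}\Big\}}
\ \ge\ \frac{\sqrt n}{16}\ \ge\ \alpha .
\]
This is Theorem~2 of \cite{LTND22}.

The idea is to make the two fits disagree about a reward that was never logged, and then to let the truth side with the fit that the algorithm did not follow. Leaving action $2$ out of the data would not quite work, since $\theta_2$ would not be unique and $\epsilon_2$ would depend on the minimizer chosen. We therefore log action $2$, but only in a state of probability $1/\sqrt n$. These records determine $\theta_2$. They contradict the smaller class, but in a state so rare that its bound barely changes. The complete proof is in Appendix~\ref{app:main}.

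\begin{remark}
The minimizers in the proof are unique and satisfy $\|\theta_k\|\le\sqrt{d_k}$. Hence the single-class guarantee applies to both classes on the hard instance.
\end{remark}

\begin{remark}
The proof applies unchanged to any nested collection of $M\ge2$ classes that begins with \eqref{eq:features}. Further classes can only lower $B$, and $B$ stays positive because every $\phi_k(x,1)$ has first coordinate $1$.
\end{remark}

\section{Variants of the Negative Result}\label{sec:variants}

\subsection{Sampling from a behavior policy}

The datasets used for Theorem~\ref{thm:main} are typical of a fixed behavior policy, so the same two instances also handle random designs.

\begin{restatable}{theorem}{thmIid}\label{thm:iid}
There is a deterministic behavior policy $\mu$ with the following property. For every $n\ge4$ and every algorithm $A$, there is a noiseless instance with optimal policy $\pi$ such that, if $D$ consists of $n$ i.i.d.\ interactions of $\mu$, then with probability at least $1/2-3/\sqrt n$,
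\[
\Reg(\pi,\hat\pi)\ge\frac14\qquad\text{and}\qquad 0<B(\pi,\hat\pi)\le\frac2{\sqrt n}.
\]
\end{restatable}

The proof is in Appendix~\ref{app:iid}. The theorem rules out an oracle inequality with any fixed failure probability $\delta<1/2$, even if polylogarithmic factors in $n$ are allowed.

\subsection{Exact realizability}

In one of our two instances, the class preferred by the oracle is slightly misspecified. Replacing the rare state by a fair coin removes this error.

\begin{restatable}{theorem}{thmCoin}\label{thm:coin}
For every $n\ge2$ and every algorithm $A$, there are a single-state instance with optimal policy $\pi$, a consistent dataset of $n$ interactions containing both actions, and $k\in\{1,2\}$ such that
\[
f\in\FF_k,\qquad
\sqrt{d_k/n}\cdot\E_X\|\phi_k(X,\pi(X))\|_{V_k^{-1}}\le\frac2{\sqrt n},
\qquad \E_D[\Reg(\pi,\hat\pi)]\ge\frac18 .
\]
\end{restatable}

The proof is in Appendix~\ref{app:coin}. Thus the oracle inequality still fails if $\epsilon_k$ is replaced by a uniform error, a mean squared error, or any other quantity that is zero when $f\in\FF_k$.

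\section{Discussion}

The hardness of batch model selection is already present with two states, two actions and exact rewards. Each class measures coverage by trusting its own extrapolation, and the data need not reveal which extrapolation is right. Noise is needed only if one insists on exact realizability together with logged features of full rank, since noiseless data would then determine $f$. The Gaussian calculation of \cite{LTND22} remains useful for a question outside the theorem, namely how the minimax regret decays as the scarce action is sampled more often. It would be interesting to identify the weakest condition relating the extrapolations of nested classes under which the oracle inequality can be attained.

\begin{thebibliography}{LTND22}

\bibitem[LSW08]{LSW08}
J.~Langford, A.~Strehl, and J.~Wortman.
Exploration scavenging.
In \emph{International Conference on Machine Learning}, pages 528--535, 2008.

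\bibitem[LTN$^+$22]{LTN+22}
J.~N. Lee, G.~Tucker, O.~Nachum, B.~Dai, and E.~Brunskill.
Oracle inequalities for model selection in offline reinforcement learning.
In \emph{Advances in Neural Information Processing Systems}, 2022. arXiv:2211.02016.

\bibitem[LTND22]{LTND22}
J.~N. Lee, G.~Tucker, O.~Nachum, and B.~Dai.
Model selection in batch policy optimization.
In \emph{International Conference on Machine Learning}, PMLR 162, pages 12542--12569, 2022. arXiv:2112.12320, whose numbering we follow.

\bibitem[SB14]{SB14}
S.~Shalev-Shwartz and S.~Ben-David.
\emph{Understanding Machine Learning: From Theory to Algorithms}.
Cambridge University Press, 2014.

\bibitem[SSJ20]{SSJ20}
N.~Sachdeva, Y.~Su, and T.~Joachims.
Off-policy bandits with deficient support.
In \emph{ACM SIGKDD Conference on Knowledge Discovery and Data Mining}, 2020. arXiv:2006.09438.

\bibitem[XWL$^+$21]{XWL+21}
C.~Xiao, Y.~Wu, T.~Lattimore, B.~Dai, J.~Mei, L.~Li, C.~Szepesv\'ari, and D.~Schuurmans.
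On the optimality of batch policy optimization algorithms.
In \emph{International Conference on Machine Learning}, 2021. arXiv:2104.02293.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\thmMain*

\begin{proof}
Take a rare state $r$ of probability $q=1/\sqrt n\le1/2$ and a usual state $u$ of probability $1-q$. The rewards are deterministic, with $z\in\{-1,0\}$ to be chosen:
\[
\begin{array}{c|cc}
f & a=1 & a=2\\ \hline
u & -1/2 & z\\
r & -1/2 & -1
\end{array}
\]
Fix any integer $1\le m\le n/2$. Let $D$ consist of $n-m$ copies of $(u,1,-1/2)$ and $m$ copies of $(r,2,-1)$. This dataset is consistent with both values of $z$, so we may choose $z$ after examining the law of $\hat\pi$.

The least-squares solutions are $\theta_1=-1/2$ and $\theta_2=(-1/2,-1)^\top$. Thus both fits give action $1$ the value $-1/2$, while action $2$ has value $0$ under $g_1$ and $-1$ under $g_2$. Each $V_k$ is diagonal with first entry $(\lambda+n-m)/n\ge1/2$, so $\|\phi_k(x,1)\|_{V_k^{-1}}\le\sqrt2$. Let $\pi'$ be any policy.

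\begin{enumerate}
\item If $\hat\pi(u)=2$ with probability at least $1/2$, set $z=-1$. Then $f=g_2$, and the optimal policy $\pi$ always plays $1$. Hence
\[
B_2(\pi,\pi')\le0+\sqrt{2/n}\cdot\sqrt2=2/\sqrt n .
\]
\item Otherwise, $\hat\pi(u)=1$ with probability at least $1/2$, and we set $z=0$. The optimal policy has $\pi(u)=2$ and $\pi(r)=1$. Now $|f-g_1|$ is the indicator of the pair $(r,2)$, which $\pi$ avoids, so $\epsilon_1(\pi,\pi')\le q$. Since $\phi_1(u,2)=0$,
\[
B_1(\pi,\pi')\le q+\sqrt{1/n}\cdot q\sqrt2\le2q=2/\sqrt n .
\]
\end{enumerate}
In both cases $\pi(r)=1$ and $\phi_k(r,1)\ne0$, so every coverage term is positive and $B>0$. Also in both cases, with probability at least $1/2$ the policy $\hat\pi$ loses $1/2$ in state $u$, and then its regret is at least $(1-q)/2\ge1/4$. Regret against the optimal policy is never negative, so $\E_D[\Reg(\pi,\hat\pi)]\ge1/8$.
\end{proof}

\section{Proof of Theorem~\ref{thm:iid}}\label{app:iid}

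\thmIid*

\begin{proof}
Use the instances of Appendix~\ref{app:main}, with $\mu(u)=1$ and $\mu(r)=2$. The law of $D$ does not depend on $z$, so neither does the law of $\hat\pi$. Choosing $z$ by the same rule gives $\Reg(\pi,\hat\pi)\ge1/4$ with probability at least $1/2$.

Up to order, $D$ has the form used there, with $m\sim\mathrm{Binomial}(n,q)$. The bounds on $B$ therefore hold whenever $1\le m\le n/2$. We have $P(m=0)\le e^{-\sqrt n}\le1/\sqrt n$, and Markov's inequality gives $P(m>n/2)\le2q=2/\sqrt n$. A union bound completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:coin}}\label{app:coin}

\thmCoin*

\begin{proof}
Let action $1$ always pay $-1/2$. Log it $n-1$ times and log action $2$ once. Let $D_0$ be the dataset in which action $2$ paid $-1$.

If $A$ picks action $2$ on $D_0$ with probability at least $1/2$, let action $2$ always pay $-1$. Then $D=D_0$, action $1$ is optimal, and the expected regret is at least $1/4$. Here $f\in\FF_2$, and $V_2$ is diagonal with first entry at least $1/2$. So $k=2$ gives the required bound $\sqrt{2/n}\cdot\sqrt2=2/\sqrt n$.

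Otherwise, let action $2$ pay $\pm1$ with equal probability, which makes it optimal. Then $D=D_0$ with probability $1/2$, so $A$ picks action $1$ with probability at least $1/4$, and the expected regret is at least $1/8$. Here $f=-\phi_1/2\in\FF_1$, and $\phi_1$ vanishes at action $2$. So $k=1$ has coverage term zero.
\end{proof}

\end{document}
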